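\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf\Large Global convergence in symmetric multiregion mean-field networks\\ up to a sharp disorder threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brain regions exchange low-dimensional signals while producing activity of their own. Clark and Beiran modeled this using random couplings within regions and rank-one couplings between them. For a special family of symmetric effective interactions without disorder, they analyzed local stability and asked whether convergence is global. We answer this question for the mean-field equations of their model (error-function nonlinearity, orthonormal input patterns), allowing arbitrary symmetric interactions and within-region disorder. Along any solution, each communication channel either decays exponentially or enters a competition described by a convex program with a unique vector of optimal gains. If the disorder strength $g$ and optimal gain $\psi_*$ satisfy $g^4\le 2/\psi_*^2-1$ in every region, the solution converges to a fixed point with these gains. This includes every solution when $g\le1$ in all regions, and permits arbitrarily large $g$ when the competing channels are strong. The condition is sharp: if it fails and the initial state has a random component, the network never comes to rest. In that regime we identify the limiting gains and correlation functions, assuming that the gains converge. Without disorder, we give a global energy, determine all stable fixed points, and show that almost every trajectory converges to one of them.
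\end{abstract}

\tableofcontents

\section{Introduction}

Signals passed between cortical areas often occupy only a few dimensions of population activity \cite{semedo}. An area takes part in many such exchanges and also has recurrent dynamics of its own. All of these draw on the same saturating neurons, so one would like to predict from the connectivity which signals persist.

Clark and Beiran \cite{cb} introduced a tractable model of this situation and derived its dynamical mean-field theory (DMFT). Their main analytical result concerns symmetric effective interactions of ``rank-one plus diagonal'' form. Without disorder, they constructed a family of fixed points and used a first-order perturbation argument to decide which regions route signals in a stable state. They left open whether a global energy forces convergence from every initial condition. With disorder, they reported that the currents still converge, and solved the DMFT under an assumption of stationarity.

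Related analyses of a single region are also local. Mastrogiuseppe and Ostojic \cite{mo} located the disorder strength at which a fixed point of a random plus low-rank network loses linear stability. Among fixed points associated with different spectral outliers, only those of the leading outlier can be stable \cite{schuessler,beiran}, and interference between low-rank components has recently been studied as a mechanism of task selection \cite{marschall}. General global results do not fill the gap. Classical energies require symmetric synapses \cite{cg,hopfield}, whereas the random couplings here are asymmetric. Diagonal-stability certificates for asymmetric networks \cite{retnaraj} imply a unique equilibrium, whereas this model has many.

We give a global analysis of the DMFT for every symmetric interaction matrix. We first describe a convex program that selects a state, then treat the disorder-free dynamics, and finally turn to the two-time equations with disorder. Our main result is Theorem~\ref{thm:main}. Two ideas organize the analysis.

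\textbf{Key idea 1:} Communication channels compete for the gain of the regions they connect. Given the set of channels taking part, this competition has a unique vector of optimal gains. For generic symmetric interactions among $R$ regions, at most $R$ channels carry current in the selected state. The routing rule of \cite{cb} describes the selected state exactly when a balance condition holds.

\textbf{Key idea 2:} A disordered region obeys a dissipation inequality along its entire trajectory, provided only that its \emph{selected} state is not beyond the linear instability caused by disorder. Summing over regions yields a Lyapunov function. The local threshold of \cite{mo} is therefore also the exact threshold for global convergence, even though a trajectory may pass through states in which disorder amplifies perturbations.

Some of our tools are borrowed. The disorder-free energy is an instance of the Lagrangian construction of Krotov and Hopfield \cite{kh,krotov}. The minimization principle and the logarithmic term in our Lyapunov function are modeled on ecological competition \cite{macarthur,goh}, and summing storage functions over subsystems goes back to Willems \cite{willems}. The principal new step is the storage function for the two-time equation (Lemma~\ref{lem:diss}). All results concern the mean-field equations. Beyond the threshold, we prove that motion persists, but identify the limiting state only on the assumption that the gains converge. Proofs are in the Appendix.

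\section{Multiregion Network Model}

\subsection{Dynamics}

The network of \cite{cb} has $R$ regions of $N$ neurons, with preactivations obeying
\[
\dot x_i^\mu=-x_i^\mu+\sum_{\nu,j}J^{\mu\nu}_{ij}\phi(x_j^\nu),\qquad \phi(x)=\operatorname{erf}(\sqrt\pi x/2).
\]

\subsection{Connectivity}

The couplings are $J^{\mu\nu}_{ij}=\delta^{\mu\nu}\chi^\mu_{ij}+m_i^{\mu\nu}n_j^{\mu\nu}/N$. The $\chi^\mu_{ij}$ are independent centered Gaussians of variance $(g^\mu)^2/N$, with $g^\mu\ge0$. The loadings are centered Gaussians with
\[
\langle m_i^{\mu\nu}m_i^{\mu\rho}\rangle=\delta^{\nu\rho},\qquad
\langle n_i^{\mu\nu}m_i^{\nu\rho}\rangle=\delta^{\mu\rho}c^{\mu\nu},\qquad c^{\mu\nu}=c^{\nu\mu}.
\]
This is the general symmetric effective interaction of \cite{cb}. We place no restriction on the rank, signs, or sparsity of $c$.

\section{Dynamical Mean-Field Theory (DMFT)}

\subsection{Order Parameters and Their Equations}

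The order parameters are the currents $S^{\mu\nu}(t)$ from region $\nu$ to region $\mu$ and the preactivation correlation functions $\Delta^\mu(t,s)$. To remove constants, we multiply the currents of \cite{cb} by $\sqrt{\pi/2}$ and the correlation functions by $\pi/2$. The variance, gain, and total squared current of a region are then
\[
q^\mu(t)=\Delta^\mu(t,t),\qquad \psi^\mu=(1+q^\mu)^{-1/2},\qquad A^\mu=\sum_\nu(S^{\mu\nu})^2 .
\]
The initial preactivations consist of an arbitrary combination of the patterns $\bm m^{\mu\nu}$, specified by $S(0)$, and an independent Gaussian component of rescaled variance $\sigma^\mu\ge0$. With the two-time equation in integrated form, the DMFT of \cite{cb} reads
\begin{align}
\dot S^{\mu\nu}&=-S^{\mu\nu}+H^{\mu\nu},\qquad H^{\mu\nu}=c^{\mu\nu}\psi^\nu S^{\nu\mu},\label{eq:S}\\
\Delta^\mu(t,s)&=\sum_\nu S^{\mu\nu}(t)S^{\mu\nu}(s)+\sigma^\mu e^{-t-s}
+(g^\mu)^2\int_0^t\!\!\int_0^s e^{-\tau-\tau'}C^\mu(t-\tau,s-\tau')\,d\tau'd\tau,\label{eq:D}
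\end{align}
where $C^\mu(t,s)=\arcsin\big(\psi^\mu(t)\psi^\mu(s)\Delta^\mu(t,s)\big)$. A \emph{solution} is defined for $t,s\ge0$ and has continuous, symmetric, positive semidefinite kernels $\Delta^\mu$. Throughout, we assume that
\begin{equation}\label{eq:seed}
\sigma^\mu>0\quad\text{whenever } g^\mu>1 .
\end{equation}
This prevents a strongly disordered region from sitting exactly at its unstable origin. The mean squared speed of the neurons in region $\mu$ is $K^\mu(t)=\partial_t\partial_s\Delta^\mu(t,s)|_{s=t}$.

\subsection{Live and Dormant Channels}

A \textbf{channel} is an unordered pair $\{\mu,\nu\}$ with either $\mu\neq\nu$ and $c^{\mu\nu}\ne0$, or $\mu=\nu$ and $c^{\mu\mu}>0$. Put $\Pi^{\mu\nu}=c^{\mu\nu}S^{\mu\nu}S^{\nu\mu}$. Along a given solution, a channel is \textbf{live} if $\Pi^{\mu\nu}(t)>0$ at some time, meaning that its currents reinforce each other. Otherwise it is \textbf{dormant}.

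\begin{lemma}\label{lem:live}
Once positive, $\Pi^{\mu\nu}$ stays positive. Every current outside the live channels is $O(e^{-t})$. A channel is live if $\Pi^{\mu\nu}(0)\ge0$ and its initial currents are not both zero. For almost every matrix $S_1$, all channels are live when $S(0)=\epsilon S_1$ with $\epsilon>0$ sufficiently small.
\end{lemma}

A statement about every solution must refer to the live channels, because a channel whose currents start at zero never carries any current.

\section{Symmetric Effective Interactions and Global Convergence}

\subsection{The Selected State}

For a region with disorder strength $g$, define
\begin{equation}\label{eq:A}
P_q(w)=w-g^2\arcsin\frac{w}{1+q},\qquad
\cA(q)=\sup_{0\le v<q}\frac1{q-v}\int_v^qP_q(w)\,dw,\qquad \cA(0)=0 .
\end{equation}
The quantity $\cA(q)$ is the squared current needed to sustain variance $q$. It combines the static and decaying stationary branches of \cite{scs,mo,cb} in one formula, and equals $q$ when $g=0$. Let $q_0$ be its largest zero. In the variables $\theta^\mu=-\log\psi^\mu=\frac12\log(1+q^\mu)$, we associate to a set $\cL$ of channels the program
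\begin{equation}\label{eq:prog}
\begin{aligned}
&\text{minimize}\quad \sum_\mu\int_{\theta_0^\mu}^{\theta^\mu}e^{-\theta}\cA^\mu(e^{2\theta}-1)\,d\theta,\qquad \theta_0^\mu=\tfrac12\log(1+q_0^\mu),\\
&\text{subject to}\quad \theta^\mu\ge\theta^\mu_0\ \text{ for all }\mu,\qquad \theta^\mu+\theta^\nu\ge2\log|c^{\mu\nu}|\ \text{ for }\{\mu,\nu\}\in\cL .
\end{aligned}
\end{equation}
The last constraint says that the loop gain $(c^{\mu\nu})^2\psi^\mu\psi^\nu$ is at most one. A channel is \emph{tight} if its loop gain equals one.

\begin{lemma}\label{lem:kkt}
Program \eqref{eq:prog} has a unique minimizer. A feasible point is the minimizer if and only if there is a symmetric matrix $z$ with nonnegative entries, vanishing outside the tight channels of $\cL$, such that
\begin{equation}\label{eq:rows}
\sum_\nu z^{\mu\nu}=\psi^\mu\cA^\mu(q^\mu)\quad\text{for all }\mu .
\end{equation}
\end{lemma}

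We write $q_*^\mu$, $\psi_*^\mu$, and $A_*^\mu=\cA^\mu(q^\mu_*)$ for the values at the minimizer, and $\cP$ for the polytope of matrices $z$ in Lemma~\ref{lem:kkt}. The set of \emph{selected current matrices} is
\[
\cM=\Big\{S:\ \big(\psi_*^\mu(S^{\mu\nu})^2\big)_{\mu,\nu}\in\cP\ \text{ and }\ c^{\mu\nu}S^{\mu\nu}S^{\nu\mu}\ge0\text{ for all }\mu,\nu\Big\}.
\]

\subsection{Disorder-Free Case and Stability}

When $g^\mu=\sigma^\mu=0$, we have $q^\mu=A^\mu$, and Eq.~\eqref{eq:S} is the closed system for which \cite{cb} posed the question of a global energy.

\begin{theorem}\label{thm:free}
Let $c$ be symmetric, let $g^\mu=\sigma^\mu=0$ for all $\mu$, and define $\cM$ using all channels.
\begin{enumerate}
\item[(a)] The energy
\[
E=-\sum_\mu\psi^\mu-\frac12\sum_{\mu,\nu}c^{\mu\nu}\psi^\mu\psi^\nu S^{\mu\nu}S^{\nu\mu}
\quad\text{satisfies}\quad \dot E\le-\sum_{\mu,\nu}(\psi^\mu)^3(\dot S^{\mu\nu})^2 ,
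\]
and every trajectory converges to a single fixed point.
\item[(b)] The Lyapunov-stable fixed points are exactly the points of $\cM$. At every other fixed point, the Jacobian has a positive eigenvalue.
\item[(c)] For Lebesgue-almost every $S(0)$, the limit lies in $\cM$.
\end{enumerate}
\end{theorem}

Thus all stable fixed points share the same gains, however many of them there are.

\subsection{Effect of Disorder}

With disorder, each gain depends on the whole history of its region, and the currents no longer form a closed system. The program nevertheless decides whether the network comes to rest.

\begin{theorem}[Global convergence and its threshold]\label{thm:main}
Let $c$ be symmetric. Consider any solution of Eqs.~\eqref{eq:S}--\eqref{eq:seed}, and define $q_*$ and $\cM$ using its live channels.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:thr}
(g^\mu)^4\le1+2q_*^\mu=\frac{2}{(\psi_*^\mu)^2}-1\quad\text{for every }\mu,
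\end{equation}
then $S(t)$ converges to a single point of $\cM$. Moreover, in every region, $K^\mu(t)\to0$ and $\Delta^\mu(t,s)\to q^\mu_*$ as $\min(t,s)\to\infty$.
\item[(b)] If \eqref{eq:thr} fails, then $\limsup_{t\to\infty}\sum_\mu K^\mu(t)>0$.
\end{enumerate}
In particular, every solution converges to a fixed point if $g^\mu\le1$ for all $\mu$.
\end{theorem}

In the original variables, \eqref{eq:thr} says that $(g^\mu)^2\langle\phi'(x)^2\rangle\le1$ at the selected state. This is the condition that the bulk of the Jacobian spectrum does not cross the stability line \cite{mo}. The theorem includes the case of equality and the case in which $\cM$ is a continuum.

Beyond the threshold, the stationary DMFT has static, periodic, and decaying solutions. The decaying one is usually chosen by a linear stability argument \cite{scs,cs}. We show that causality alone excludes the others as limits.

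\begin{theorem}[Selection at any disorder strength]\label{thm:select}
In the setting of Theorem~\ref{thm:main}, let the $g^\mu$ be arbitrary and assume that every gain $\psi^\mu(t)$ converges. Then $q^\mu(t)\to q_*^\mu$ and $\operatorname{dist}(S(t),\cM)\to0$. Moreover, $\Delta^\mu(t+\tau,t)$ converges, locally uniformly in $\tau$, to the solution of
\[
\bar\Delta''=P^\mu_{q_*^\mu}(\bar\Delta)-A_*^\mu,\qquad \bar\Delta(0)=q_*^\mu,\qquad\bar\Delta'(0)=0 .
\]
This function is constant if $(g^\mu)^4\le1+2q_*^\mu$, and strictly decreasing in $|\tau|$ otherwise.
\end{theorem}

\subsection{Which Regions Route}

The continuous attractors found in \cite{cb} can involve order $R^2$ channels. They rely on the special form of $c$ used there.

\begin{proposition}\label{prop:generic}
For almost every symmetric $c$, and for all $g^\mu$ and $\cL$, the polytope $\cP$ is a single matrix. It is supported on $k\le R$ channels, and $\cM$ has $2^k$ points. Each component of the graph of these channels contains at most one cycle, and any cycle is odd. A self-channel counts as a cycle of length one.
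\end{proposition}

The special form is $c^{\mu\nu}=u^\mu u^\nu+\delta^{\mu\nu}h^\mu$, with $b^\mu=(u^\mu)^2$ and $a^\mu=b^\mu+h^\mu$. The disorder-free rule of \cite{cb} is that region $\mu$ routes when $a^\mu<b^\mu$ and excites only itself when $a^\mu>b^\mu$. That work also notes an exceptional star-shaped fixed point when its row constraints are infeasible. We can give the exact range of the rule.

\begin{proposition}\label{prop:rule}
For this form of $c$, let $\cL$ contain all channels. Put $\tilde a^\mu=\max\big(a^\mu,\sqrt{1+q_0^\mu}\big)$, and assume $0<b^\mu\ne\tilde a^\mu$ for all $\mu$. Let $\mathcal R=\{\mu:b^\mu>\tilde a^\mu\}$ and $d^\mu=\cA^\mu\big((b^\mu)^2-1\big)/b^\mu$ for $\mu\in\mathcal R$. Then $1/\psi_*^\mu=\max(\tilde a^\mu,b^\mu)$ for all $\mu$ if and only if
\begin{equation}\label{eq:bal}
2d^\mu\le\sum_{\nu\in\mathcal R}d^\nu\quad\text{for all }\mu\in\mathcal R .
\end{equation}
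In that case, at every point of $\cM$, the regions with cross-region currents are exactly those in $\mathcal R$, and they have no self-current. Condition \eqref{eq:thr} then becomes $(g^\mu)^4\le2\max(a^\mu,b^\mu,1)^2-1$.
\end{proposition}

When \eqref{eq:bal} fails, even the set of routing regions can change. Take $R=3$, no disorder, $b=(16,2,2)$, and $a=(8,3,3)$. Lemma~\ref{lem:kkt} is satisfied by
\[
1/\psi_*=(8,4,4),\qquad z^{11}=\tfrac38,\qquad z^{12}=z^{13}=\tfrac{15}4,\qquad z^{22}=z^{23}=z^{33}=0 ,
\]
and this $z$ is the only element of $\cP$. In every stable state, regions 2 and 3 route although $a^\mu>b^\mu$, and region 1 routes while also exciting itself.

\section{Discussion}

With symmetric effective interactions, a convex program in $R$ variables determines whether the mean-field network comes to rest and, if it does, at which gains. The initial state affects the gains only through the set of live channels. It also chooses the signs of the currents and, for nongeneric $c$, a point of $\cP$. Disorder enters by lowering $\cA^\mu$, the amount of current a region can carry at a given gain. This makes quantitative the conflict between generating and transmitting activity that was identified in \cite{cb}.

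Several questions remain. Beyond the threshold, we have not proved that the gains converge, and Theorem~\ref{thm:main}(b) establishes persistent motion rather than a positive Lyapunov exponent. With disorder, Lemma~\ref{lem:live} gives sufficient conditions for all channels to be live, but we have not shown that this holds for almost every $S(0)$. Our estimates use the error-function nonlinearity. Finally, the limit $N\to\infty$ is taken before $t\to\infty$, so slow finite-size drift is outside our analysis.

\appendix
\section{Appendix}

We drop the index $\mu$ when discussing one region, in which case $S$ and $H$ denote rows of the corresponding matrices. Set
\[
\kappa=\frac q{1+q},\qquad \beta(q)=g^2\arcsin\kappa,\qquad \Lambda(q)=\frac{g^2}{\sqrt{1+2q}} .
\]
Condition \eqref{eq:thr} is $\Lambda(q_*)\le1$. Differentiation and the bound $\arcsin\kappa\le\kappa/\sqrt{1-\kappa^2}$ give
\begin{equation}\label{eq:beta}
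\beta'=\frac{\Lambda}{1+q},\qquad P_q'(q)=1-\Lambda,\qquad \beta\le\Lambda q\quad(\text{strictly if }g,q>0).
\end{equation}
For kernels, $k\preceq k'$ means that $k'-k$ is positive semidefinite. The coefficients in $\arcsin y=\sum_{n\ge1}\alpha_ny^n$ are nonnegative. By the Schur product theorem, entrywise application of $\arcsin$ therefore preserves positive semidefiniteness, and preserves $\preceq$ between positive semidefinite kernels.

\subsection{Basic properties of solutions}

Since $A^\nu\le q^\nu$, we have $|H^{\mu\nu}|\le|c^{\mu\nu}|$. Hence $S$ is bounded, and so is $q\le A+\sigma+\pi g^2/2$. The gains are thus bounded below, and the argument of $\arcsin$ stays in a compact subset of $(-1,1)$. The nonlinearities are Lipschitz on this range. Picard iteration and Gronwall's inequality give existence, uniqueness, and continuous dependence on $S(0)$ over bounded times.

\begin{proof}[Proof of Lemma~\ref{lem:live}]
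Equation~\eqref{eq:S} gives
\begin{equation}\label{eq:Pi}
\dot\Pi^{\mu\nu}+2\Pi^{\mu\nu}=(c^{\mu\nu})^2\big[\psi^\mu(S^{\mu\nu})^2+\psi^\nu(S^{\nu\mu})^2\big]\ge2|c^{\mu\nu}|\sqrt{\psi^\mu\psi^\nu}\,|\Pi^{\mu\nu}| .
\end{equation}
This proves the first and third claims. If $\Pi^{\mu\nu}\le0$ at all times, then
\[
\tfrac d{dt}(S^{\mu\nu})^2=-2(S^{\mu\nu})^2+2\psi^\nu\Pi^{\mu\nu}\le-2(S^{\mu\nu})^2,
\]
which proves the second.

For the last claim, regard Eq.~\eqref{eq:S} for one channel as a linear system, with the gains of the solution having $S\equiv0$. Dormant solutions of this system are $O(e^{-t})$. Live ones are not, since $e^{2t}\Pi^{\mu\nu}\to\infty$ by \eqref{eq:Pi}. The dormant initial data therefore form a linear subspace, which is proper by the third claim. Choose $S_1$ outside these finitely many subspaces. As $\epsilon\to0$, $S(t)/\epsilon$ converges on bounded intervals to the solution of the linear systems. Each strict inequality $\Pi^{\mu\nu}(t)>0$ therefore persists for small $\epsilon$.
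\end{proof}

We will repeatedly use the following observation. If $S^{\mu\nu}=c^{\mu\nu}\psi^\nu S^{\nu\mu}$ for all $\mu,\nu$, then
\begin{equation}\label{eq:z}
z^{\mu\nu}:=\psi^\mu(S^{\mu\nu})^2=\psi^\mu\psi^\nu\,\Pi^{\mu\nu}
\end{equation}
is symmetric and vanishes outside the tight channels, and $\Pi^{\mu\nu}\ge0$.

\begin{lemma}\label{lem:gains}
Suppose $\psi^\mu(t)\to\bar\psi^\mu$ for all $\mu$. Then every live channel has $\gamma:=|c^{\mu\nu}|(\bar\psi^\mu\bar\psi^\nu)^{1/2}\le1$, and $\dot S\to0$. Consequently, at every limit point of $S$, the matrix \eqref{eq:z} is symmetric and vanishes outside the tight live channels.
\end{lemma}

\begin{proof}
If $\gamma>1$, then \eqref{eq:Pi} makes $\Pi^{\mu\nu}$ unbounded. On a live channel, $X=(\bar\psi^\mu)^{1/2}|S^{\mu\nu}|$ and $Y=(\bar\psi^\nu)^{1/2}|S^{\nu\mu}|$ eventually satisfy
\[
\dot X=-X+\gamma Y+o(1),\qquad \dot Y=-Y+\gamma X+o(1).
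\]
Thus $X-Y\to0$ and $(1-\gamma)(X+Y)\to0$, so $\dot X,\dot Y\to0$. The other currents and their derivatives tend to zero by Lemma~\ref{lem:live} and Eq.~\eqref{eq:S}.
\end{proof}

\subsection{Analysis of the convex program}

The function $P_q$ is concave on $[0,q]$. If $\Lambda(q)\le1$, it is increasing there by \eqref{eq:beta}. Hence
\begin{equation}\label{eq:static}
\Lambda(q)\le1\quad\Longrightarrow\quad \cA(q)=P_q(q)=q-\beta(q),\ \text{ which is positive if }q>0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
Substituting $w=q\xi$ shows that $\cA(q)/q$ is the maximum over $v\in[0,1]$ of the average over $\xi\in[v,1]$ of
\[
\xi-\frac{g^2}q\arcsin\frac{\xi q}{1+q},
\]
where $v=1$ means evaluation at $\xi=1$. The arcsine vanishes at $q=0$. Its $q$-derivative is $\xi(1+q)^{-1}\big((1+q)^2-\xi^2q^2\big)^{-1/2}$, which is strictly decreasing for $\xi>0$. The displayed expression therefore increases with $q$, strictly if $g,\xi>0$. It tends uniformly to $(1-g^2)\xi$ as $q\to0$ and to $\xi$ as $q\to\infty$.

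It follows that $q_0$ is finite, that $q_0>0$ exactly when $g>1$, and that $\cA<0$ on $(0,q_0)$. On $[q_0,\infty)$, the function $\psi\cA=(\psi q)(\cA/q)$ increases continuously and strictly from $0$ to $\infty$. The objective is thus strictly convex and coercive on a nonempty polyhedron, so it has a unique minimizer.

Because the constraints are linear, the Karush--Kuhn--Tucker conditions are necessary and sufficient. They read
\[
\psi^\mu\cA^\mu(q^\mu)=\sum_\nu z^{\mu\nu}+\zeta^\mu,
\]
where $z$ collects the channel multipliers, with a factor of two absorbed on the diagonal, and $\zeta^\mu\ge0$ vanishes unless $q^\mu=q_0^\mu$. In that case the left side is zero, so $\zeta^\mu=0$ as well.
\end{proof}

Taking only $v=1$ shows that Lemma~\ref{lem:kkt} also holds with $q-\beta(q)$ and its largest zero in place of $\cA$ and $q_0$. This function has at most two zeros.

\subsection{A dissipation inequality for one region}

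Choose vectors $x(t)$ in a real Hilbert space with $\ip{x(t)}{x(s)}=\Delta(t,s)$. Put
\[
y=\psi x,\qquad F=g\bigoplus_{n\ge1}\sqrt{\alpha_n}\,y^{\otimes n},\qquad\text{so that}\quad\ip{F(t)}{F(s)}=g^2C(t,s),\quad |F|^2=\beta(q).
\]
Let $\eta$ solve $\dot\eta=-\eta+F$, where $\eta(0)$ has squared norm $\sigma$ and lies in an additional orthogonal direction. Equation~\eqref{eq:D} says that $x(t)$ and $(S(t),\eta(t))$ have the same inner products, so we identify them by an isometry. In particular, $x$ is $C^1$ with bounded derivative, $F$ is $C^1$, and
\begin{equation}\label{eq:norms}
q=A+|\eta|^2,\qquad K=|\dot x|^2=|\dot S|^2+|\dot\eta|^2,\qquad |H|^2+\beta=|x+\dot x|^2=q+\dot q+K .
\end{equation}

Split $\dot x=v_\parallel+v_\perp$ into components parallel and perpendicular to $x$, with $v_\parallel=0$ if $x=0$. Then $\dot y=\psi v_\perp+\psi^3v_\parallel$. Differentiating the kernel of $F$ gives
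\begin{equation}\label{eq:Fdot}
|\dot F|^2=g^2\left[\frac{|\dot y|^2}{(1-\kappa^2)^{1/2}}+\frac{\kappa\ip y{\dot y}^2}{(1-\kappa^2)^{3/2}}\right]
=\Lambda(q)\left[|v_\perp|^2+\frac{|v_\parallel|^2}{1+2q}\right].
\end{equation}

\begin{lemma}\label{lem:diss}
Let $q_*\ge0$ satisfy $\Lambda(q_*)\le1$. Put $A_*=q_*-\beta(q_*)$ and $p=\sqrt{(1+q_*)/(1+q)}$. There are a bounded, locally Lipschitz function $W(t)$ and a continuous function $D(q)$, zero at $q_*$ and positive elsewhere, such that for almost every $t$,
\begin{equation}\label{eq:diss}
\dot W\le|H|^2-p^2A+2A_*\log p-D(q).
\end{equation}
If $g=0$, then $W=q$.
\end{lemma}

\begin{proof}
Regard $p$ and $\lambda=\min(1,p)$ as functions of $q$, and define
\[
G=\lambda F,\qquad B(q)=\int_0^qp^{-2}\,(\lambda^2\beta)',\qquad W=q+B(q)-2\ip\eta G .
\]
We discard the times at which $q=q_*$ and $\dot q\ne0$; these are isolated, hence countable. At the remaining times with $q=q_*$, both $\lambda$ and $B$ have zero time derivative.

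The ratio $\Lambda/p^2$ is proportional to $(1+q)/\sqrt{1+2q}$, which increases with $q$. The ratio $\Lambda/p$ is proportional to $\sqrt{(1+q)/(1+2q)}$, which decreases. Both equal $\Lambda(q_*)\le1$ at $q_*$, so
\begin{equation}\label{eq:Lp}
\Lambda\le p^2\quad\text{for }q\le q_*,\qquad\qquad\Lambda\le p\le1\quad\text{for }q\ge q_* .
\end{equation}

\emph{Step 1: $|\dot G|^2\le p^2K$.} For $q\le q_*$ we have $\dot G=\dot F$, and the claim follows from \eqref{eq:Fdot} and \eqref{eq:Lp}. For $q>q_*$ we have $\dot G=p(\dot F-\rho F)$, where $\rho=\dot q/(2(1+q))$. Here $\rho\ip F{\dot F}=\rho\beta'\dot q/2\ge0$. Also, $\dot q^2=4q|v_\parallel|^2$ and \eqref{eq:beta} give $\rho^2\beta\le\Lambda\kappa^2|v_\parallel|^2$. Hence
\[
|\dot G|^2\le p^2\Lambda\left[|v_\perp|^2+\Big(\frac1{1+2q}+\kappa^2\Big)|v_\parallel|^2\right]\le p^2K,
\]
because $1/(1+2q)\le1-\kappa$, $\kappa^2\le\kappa$, and $\Lambda\le1$.

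\emph{Step 2: completing a square.} From $\dot\eta=F-\eta$ and $|G|^2=\lambda^2\beta$ we obtain
\[
\ip\eta{G-\dot G}=\lambda\beta-\frac d{dt}\ip\eta G,\qquad
\frac{|G-\dot G|^2}{p^2}=\frac{\lambda^2\beta}{p^2}-\frac d{dt}B(q)+\frac{|\dot G|^2}{p^2}.
\]
Expanding $|p\eta-(G-\dot G)/p|^2\ge0$ and using Step 1 yields
\[
p^2|\eta|^2\ge\Big(2\lambda-\frac{\lambda^2}{p^2}\Big)\beta+\frac d{dt}\big[B(q)-2\ip\eta G\big]-K .
\]
By \eqref{eq:norms}, $|H|^2-p^2A=(1-p^2)q+\dot q+K-\beta+p^2|\eta|^2$. On substituting the previous bound, the terms $K$ cancel. We obtain \eqref{eq:diss} with
\[
D(q)=(1-p^2)q-\Big(1-2\lambda+\frac{\lambda^2}{p^2}\Big)\beta+2A_*\log p .
\]

\emph{Step 3: the sign of $D$.} Clearly $D(q_*)=0$. For $q<q_*$ we have $p>1$, $\lambda=1$, and
\[
D=A_*\log p^2-(1-p^{-2})(p^2q-\beta).
\]
By \eqref{eq:beta} and \eqref{eq:Lp}, $(p^2q-\beta)'=(p^2-\Lambda)/(1+q)\ge0$, so $p^2q-\beta\le A_*$. Since $q_*>0$ in this case, $A_*>0$ by \eqref{eq:static}. Thus $D\ge A_*(\log p^2-1+p^{-2})>0$.

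For $q>q_*$ we have $\lambda=p<1$ and
\[
D=(p^{-1}-1)Q+2A_*\log p,\qquad Q=pq+p^2q-2p\beta .
\]
Here $Q(q_*)=2A_*$. Using $p'=-p/(2(1+q))$ and \eqref{eq:Lp},
\[
Q'=\frac p{1+q}\Big(1+p-2\Lambda+\frac q2+\beta\Big)>0 .
\]
Thus $D>2A_*(p^{-1}-1+\log p)\ge0$.
\end{proof}

\subsection{Convergence up to the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eq:thr} and \eqref{eq:static}, Lemma~\ref{lem:diss} applies in each region, with $p^\mu=\psi^\mu/\psi^\mu_*$ and with the $A_*^\mu$ of the program. We work at times late enough that $\Pi^{\mu\nu}>0$ on all live channels.

\emph{Step 1: a Lyapunov function.} On live channels put $r^{\mu\nu}=H^{\mu\nu}/S^{\mu\nu}>0$, and let $\Gamma(r)=r-1-\log r\ge0$. Then
\[
\tfrac d{dt}\log|S^{\mu\nu}|=\log r^{\mu\nu}+\Gamma(r^{\mu\nu}).
\]
If the channel is tight at $q_*$, then $r^{\mu\nu}r^{\nu\mu}=p^\mu p^\nu$. So for any symmetric matrix $\vartheta$ supported on the tight live channels, with sums taken over its support,
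\begin{equation}\label{eq:log}
\frac d{dt}\sum_{\mu,\nu}\vartheta^{\mu\nu}\log(S^{\mu\nu})^2=2\sum_{\mu,\nu}\vartheta^{\mu\nu}\big[\log p^\mu+\Gamma(r^{\mu\nu})\big].
\end{equation}
Exchanging $\mu$ and $\nu$ in the sum of the $(H^{\mu\nu})^2$ also gives
\begin{equation}\label{eq:supply}
\sum_\mu\psi^\mu_*\big[|H^\mu|^2-(p^\mu)^2A^\mu\big]
=\sum_{\mu,\nu}\big[(c^{\mu\nu})^2\psi_*^\mu\psi_*^\nu-1\big]\psi_*^\mu(p^\mu S^{\mu\nu})^2 .
\end{equation}
The terms from live channels are nonpositive, and the others are $O(e^{-2t})$. For $z\in\cP$ define
\begin{equation}\label{eq:V}
V=\sum_\mu\psi_*^\mu W^\mu-\sum_{\mu,\nu}z^{\mu\nu}\log(S^{\mu\nu})^2 .
\end{equation}
Combine \eqref{eq:diss}, \eqref{eq:log}, and \eqref{eq:supply}. The terms in $\log p^\mu$ cancel by \eqref{eq:rows}, leaving
\[
\dot V\le-\sum_\mu\psi_*^\mu D^\mu(q^\mu)-2\sum_{\mu,\nu}z^{\mu\nu}\Gamma(r^{\mu\nu})+O(e^{-2t}).
\]
Since $\cP$ is convex, we may choose $z$ whose support contains that of every element of $\cP$.

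The function $V$ is bounded below because $S$ and the $W^\mu$ are bounded. Hence $D^\mu(q^\mu(t))$ is integrable, as is $\Gamma(r^{\mu\nu}(t))$ on the support of $z$. The inequality also bounds $V$ above, so $|S^{\mu\nu}|$ stays away from zero on that support. Since $q^\mu$ is bounded and Lipschitz in time, integrability of $D^\mu$ forces $q^\mu\to q_*^\mu$. Lemma~\ref{lem:gains} then gives $\dot S\to0$.

\emph{Step 2: the speed vanishes.} In one region, let $k=|\dot\eta|^2$, which is bounded. From $\dot\eta+\ddot\eta=\dot F$ and \eqref{eq:Fdot},
\[
k+\dot k+|\ddot\eta|^2\le\Lambda(q)\big(k+|\dot S|^2\big)\le k+o(1).
\]
For $\epsilon>0$, the function $k_\epsilon=k-\epsilon\ip\eta{\dot\eta}$ therefore satisfies
\[
\dot k_\epsilon\le-\epsilon k-|\ddot\eta|^2-\epsilon\ip\eta{\ddot\eta}+o(1)
\le-\epsilon k+\tfrac14\epsilon^2|\eta|^2+o(1)\le-\epsilon k_\epsilon+C_0\epsilon^2+o(1),
\]
with $C_0$ independent of $\epsilon$. Thus $\limsup k=O(\epsilon)$, and letting $\epsilon\to0$ gives $K\to0$. It follows that $\eta-F\to0$, so $A=q-|\eta|^2\to q_*-\beta(q_*)=A_*$. Together with Lemma~\ref{lem:gains}, this places every limit point of $S$ in $\cM$.

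\emph{Step 3: the limit point is unique.} Let $z_1,z_2\in\cP$ come from two limit points of $S$. By Step 1, both are positive on the support of $z$ and zero elsewhere. Apply \eqref{eq:log} with $\vartheta=z_1-z_2$. Its row sums vanish, so the right side is integrable and $\sum\vartheta^{\mu\nu}\log(S^{\mu\nu})^2$ converges. Comparing its values at the two limit points gives
\[
\sum(z_1^{\mu\nu}-z_2^{\mu\nu})(\log z_1^{\mu\nu}-\log z_2^{\mu\nu})=0 .
\]
Every term is nonnegative, so $z_1=z_2$. (This is the familiar uniqueness argument for log-linear models; compare \cite{birch}.) The signs of the live currents are eventually constant, so $S(t)$ converges.

\emph{Step 4: the correlation function.} Let $w=\liminf_{\min(t,s)\to\infty}\Delta(t,s)$, which lies in $[-q_*,q_*]$. Fatou's lemma in Eq.~\eqref{eq:D} gives $w\ge A_*+g^2\arcsin(\psi_*^2w)$, that is, $P_{q_*}(w)\ge P_{q_*}(q_*)$. Since $\Lambda(q_*)\le1$, the function $P_{q_*}$ is strictly increasing on $[-q_*,q_*]$. Hence $w=q_*$. The matching upper bound is $\Delta(t,s)\le\sqrt{q(t)q(s)}$.
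\end{proof}

\subsection{Constraints imposed by causality}

We now allow any $g$. Fix a region in which $q(t)\to\bar q$ and $\dot S\to0$, and a sequence $t_j\to\infty$ along which $S(t_j)\to\bar S$. Put
\[
\bar\psi=(1+\bar q)^{-1/2},\qquad \bar A=|\bar S|^2,\qquad f(w)=\bar A+g^2\arcsin(\bar\psi^2w).
\]

\begin{lemma}\label{lem:causal}
Under these assumptions and \eqref{eq:seed}, the following hold.
\begin{enumerate}
\item[(i)] $g\bar\psi\le1$.
\item[(ii)] $\Delta(t_j+t,t_j+s)\to\bar\Delta(t-s)$ locally uniformly, where $\bar\Delta''=\bar\Delta-f(\bar\Delta)$, $\bar\Delta(0)=\bar q$, and $\bar\Delta'(0)=0$.
\item[(iii)] The map $f$ has a least fixed point $w_-$ in $[0,\bar q]$, and the kernel $\bar\Delta(t-s)-w_-$ is positive semidefinite.
\item[(iv)] If $\bar q>0$ and $\bar\Delta(L)=\varsigma\bar q$ for some $L>0$ and $\varsigma\in\{1,-1\}$, then
\[
\bar A+\omega^2g^2\arcsin(\bar\psi^2w)\ge w\quad\text{for all }w\in[0,\bar q],\qquad\text{where }\ \omega=\frac{1-e^{-L}}{1-\varsigma e^{-L}} .
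\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $g>1$, so that $\sigma>0$. Put $\Theta(t)=g\int_0^t\psi$ and $v_n(t)=e^{-t}\Theta(t)^n/n!$. We have $C\succeq\psi(t)\psi(s)\Delta(t,s)$ and $\dot v_{n+1}=-v_{n+1}+g\psi v_n$. Induction in Eq.~\eqref{eq:D} therefore gives $\Delta\succeq\sigma v_n(t)v_n(s)$ for every $n$. Taking $n=\lfloor\Theta(t)\rfloor$, Stirling's formula yields $q(t)\ge\sigma e^{2(g\bar\psi-1)t+o(t)}$. Since $q$ is bounded, $g\bar\psi\le1$.

(ii) Modify $f$ outside a neighborhood of $[-\bar q,\bar q]$ to make it globally Lipschitz, and let $\bar\Delta$ be the solution of the stated initial value problem. It is even. On a fixed square $[-T,T]^2$, the shifted kernels satisfy $(1+\partial_t)(1+\partial_s)\Delta=f(\Delta)+o(1)$. Hence the symmetric function
\[
Z(t,s)=e^{t+s}\big[\Delta(t_j+t,t_j+s)-\bar\Delta(t-s)\big]
\]
obeys $|\partial_t\partial_sZ|\le C_1|Z|+o(1)$ and $Z(t,t)=o(1)$. Let $\varepsilon(\ell)$ be the maximum of $|Z|$ over points of the square with $|t-s|\le\ell$. The identity
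\[
Z(t,t)+Z(s,s)-2Z(t,s)=\int_s^t\!\!\int_s^t\partial_1\partial_2Z
\]
gives $\varepsilon(\ell)\le o(1)+2TC_1\int_0^\ell\varepsilon$. By Gronwall's inequality, $Z\to0$ uniformly. In particular $|\bar\Delta|\le\bar q$, so the modification of $f$ plays no role.

(iii) Hold $S$ and $\psi$ at their actual values. Starting from $\Delta_0=0$, define $\Delta_{n+1}$ by inserting $\Delta_n$ in place of $\Delta$ on the right side of Eq.~\eqref{eq:D}. By induction, $0\preceq\Delta_n\preceq\Delta$. The Lipschitz bound on $\arcsin$ gives
\[
|\Delta-\Delta_n|(t,s)\le(\sup q)\,(C_2ts)^n/(n!)^2,
\]
so $\Delta_n\to\Delta$ at fixed times. For fixed $n$, induction and dominated convergence give $\Delta_n(t_j+t,t_j+s)\to f^{\circ n}(0)$, the $n$th iterate of $f$. Thus $f^{\circ n}(0)\le\bar q$, and $\bar\Delta-f^{\circ n}(0)$ is positive semidefinite. These iterates increase to $w_-$.

(iv) By (ii), $|x(t+L)-\varsigma x(t)|\to0$ uniformly on windows of fixed length around $t_j$. Since $0\preceq\Delta_n\preceq\Delta$, the Cauchy--Schwarz inequality gives
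\[
|\Delta_n(t+L,s)-\varsigma\Delta_n(t,s)|\le|x(t+L)-\varsigma x(t)|\,|x(s)| .
\]
On such windows, shifting either argument by $L$ therefore multiplies $\Delta_n$ by $\varsigma$, up to an error that vanishes as $j\to\infty$ \emph{uniformly in $n$}. In particular, $|\Delta_n|\le M_n+o(1)$ there, where $M_n=\max_{t\in[t_j-L,t_j]}\Delta_n(t,t)$.

The integrand defining $\Delta_{n+1}$ is bounded by a constant times $e^{-\tau-\tau'}$, and $\arcsin$ is odd. Summing two geometric series folds the integral onto $[0,L]^2$ with a factor $(1-\varsigma e^{-L})^{-2}$, up to $o(1)$. Thus
\[
M_{n+1}\le\bar A+\omega^2g^2\arcsin(\bar\psi^2M_n)+o(1),
\]
again uniformly in $n$. If the claim failed, by continuity it would fail at some $w\in(0,\bar q)$. For each large $j$, induction from $M_0=0$ would give $M_n\le w$ for all $n$. Letting $n\to\infty$ would give $q(t_j)\le w$, contradicting $q(t_j)\to\bar q$.
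\end{proof}

\subsection{Selection and sharpness of the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
By Lemma~\ref{lem:gains}, $\dot S\to0$. Take any sequence $t_j\to\infty$ along which $S(t_j)$ converges, and apply Lemma~\ref{lem:causal} in each region. We claim that $\bar A=\cA(\bar q)$ and $\bar q\ge q_0$.

If $\bar q=0$, then $\bar A=0$, $\bar\Delta=0$, and $g\le1$ by (i), so the claim holds. Suppose $\bar q>0$. It suffices to show $\bar A=\cA(\bar q)$, since $\cA<0$ on $(0,q_0)$. Note that $f(w)-w=\bar A-P_{\bar q}(w)$ is convex on $[0,\bar q]$ and that $f'(\bar q)=\Lambda(\bar q)$.

\emph{Case 1: $\bar\Delta'$ vanishes at some positive lag.} By reflection, $\bar\Delta$ is periodic, possibly constant. Part (iv) with $\varsigma=1$ gives $f(w)\ge w$ on $[0,\bar q]$. Suppose $w_-<\bar q$. Then $f'(w_-)\ge1$, and in particular $g>0$.

If $w_->0$, expand
\[
f(\bar\Delta)-w_-=\sum_{n\ge1}f_n(\bar\Delta-w_-)^n,\qquad f_n\ge0,\quad f_1\ge1,\quad f_2>0 .
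\]
The series converges uniformly, because $|\bar\Delta-w_-|\le\bar q-w_-$ by (iii) and its radius of convergence is $1+\bar q-w_-$. Each power of $\bar\Delta-w_-$ is positive semidefinite and so has nonnegative mean over a period. The differential equation shows that $\bar\Delta$ and $f(\bar\Delta)$ have equal means. Hence $(\bar\Delta-w_-)^2$ has mean zero, contradicting $w_-<\bar q$.

If $w_-=0$, then $\bar A=0$, and $g\bar\psi=1$ by (i). Now $f(w)-w$ is odd and positive on $(0,\bar q]$. So $\bar\Delta$ moves in a symmetric single well and reaches $-\bar q$. Part (iv) then applies with $\omega<1$, and its conclusion is false for small $w>0$.

Therefore $w_-=\bar q$, and $\bar\Delta$ is constant. Since $f(w)\ge w$ below $\bar q$, we have $\Lambda(\bar q)\le1$. By \eqref{eq:static}, $\bar A=P_{\bar q}(\bar q)=\cA(\bar q)$.

\emph{Case 2: $\bar\Delta'$ has no positive zero.} Then $\bar\Delta$ decreases strictly on $(0,\infty)$ to a fixed point $w_\infty$ of $f$, and $\bar\Delta'\to0$. Positive semidefiniteness gives $w_\infty\ge0$. Conservation of energy gives
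\[
\tfrac12(\bar\Delta')^2=I(\bar\Delta),\qquad I(v)=\int_v^{\bar q}\big(f(w)-w\big)\,dw .
\]
So $I>0$ on $(w_\infty,\bar q)$ and $I(w_\infty)=0$. Hence $f(w)-w$ is negative somewhere in $(w_\infty,\bar q)$. Being convex and zero at $w_\infty$, it is nonnegative on $[0,w_\infty]$. Thus $I\ge0$ on $[0,\bar q]$, with equality at $w_\infty<\bar q$. By \eqref{eq:A}, this says $\bar A=\cA(\bar q)$. Also, $f(\bar q)-\bar q=-\bar\Delta''(0)\ge0$, so convexity gives $\Lambda(\bar q)>1$.

This proves the claim. With Lemma~\ref{lem:gains}, it shows that $\bar q$ is feasible for \eqref{eq:prog} and that the matrix \eqref{eq:z} satisfies \eqref{eq:rows}. By Lemma~\ref{lem:kkt}, $\bar q=q_*$ and $\bar S\in\cM$. In particular, $\bar A=A_*$ and $\bar\Delta$ do not depend on the sequence $t_j$, which gives the stated convergence. The two cases give the stated shape of $\bar\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
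Suppose $K^\mu\to0$ for all $\mu$. Then $\dot S\to0$ and $\eta-F\to0$ in each region. Every limit point $(\bar S,\bar q)$ thus satisfies
\[
\bar S^{\mu\nu}=c^{\mu\nu}\bar\psi^\nu\bar S^{\nu\mu},\qquad \bar A^\mu=\bar q^\mu-\beta^\mu(\bar q^\mu).
\]
Consider the program on the regions with $\bar A^\mu>0$, with $\cL$ the support of $\bar S$ and with $q-\beta(q)$ in place of $\cA$. By \eqref{eq:z} and the remark after the proof of Lemma~\ref{lem:kkt}, the variances of these regions form its unique minimizer. In every other region, $\bar q^\mu$ is one of at most two zeros of $q-\beta^\mu(q)$.

There are finitely many supports, so $q(t)$ has finitely many limit points. Its limit set is connected, so $q(t)$ converges and Theorem~\ref{thm:select} applies. Since $K^\mu\to0$, each limiting function $\bar\Delta$ is constant. Hence \eqref{eq:thr} holds.
\end{proof}

\subsection{The disorder-free system}

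\begin{proof}[Proof of Theorem~\ref{thm:free}]
(a) Put $y^{\mu\nu}=\psi^\mu S^{\mu\nu}$. In each row, $\dot y=\psi v_\perp+\psi^3v_\parallel$, so $S\cdot\dot y=-\dot\psi$ and $\dot S\cdot\dot y\ge\psi^3|\dot S|^2$. By symmetry of $c$,
\[
\dot E=\sum_{\mu,\nu}(S^{\mu\nu}-H^{\mu\nu})\dot y^{\mu\nu}=-\sum_{\mu,\nu}\dot S^{\mu\nu}\dot y^{\mu\nu},
\]
which gives the inequality. Convergence follows from Theorem~\ref{thm:main}(a).

(b) Each $S_*\in\cM$ is a fixed point, by tightness and the sign condition. Use $z^{\mu\nu}=\psi_*^\mu(S_*^{\mu\nu})^2$ in \eqref{eq:V}, which becomes
\[
V=\sum_{\mu,\nu}\big[\psi_*^\mu(S^{\mu\nu})^2-z^{\mu\nu}\log(S^{\mu\nu})^2\big].
\]
This function has a strict local minimum at $S_*$, and \eqref{eq:log} holds nearby. All channels now satisfy the constraints of the program, so the only terms of \eqref{eq:supply} that can be positive are diagonal terms with $c^{\mu\mu}<0$. These currents vanish at $S_*$ and obey $\frac d{dt}(S^{\mu\mu})^2\le-2(S^{\mu\mu})^2$. Adding a large multiple of their squares to $V$ gives a nonincreasing function with a strict local minimum at $S_*$. Hence $S_*$ is stable.

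At any fixed point, the matrix \eqref{eq:z} satisfies \eqref{eq:rows}, since $\cA(q)=q$. By Lemma~\ref{lem:kkt}, a fixed point outside $\cM$ must have a channel with loop gain greater than one. The currents of that channel vanish, so their linearized equations involve no other variables. They contribute the eigenvalue $|c^{\mu\nu}|\sqrt{\psi^\mu\psi^\nu}-1>0$.

(c) We use a standard saddle-avoidance argument \cite{pp}. The center-stable manifold theorem \cite[Theorem III.7]{shub} gives the following. If the derivative of a smooth diffeomorphism at a fixed point has an eigenvalue of modulus greater than one, then the fixed point has a neighborhood such that all forward orbits staying in it lie in a submanifold of positive codimension. Apply this to the time-one map, and cover the fixed points outside $\cM$ by countably many such neighborhoods. A trajectory converging to one of these points starts in a preimage, under some iterate, of one of the submanifolds. These preimages form a countable union of null sets.
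\end{proof}

\subsection{Structure of the selected currents}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Associate to $\{\mu,\nu\}$ the vector $\bm e_\mu+\bm e_\nu\in\mathbb R^R$. A tight channel satisfies $(\bm e_\mu+\bm e_\nu)\cdot\theta=2\log|c^{\mu\nu}|$. Any linear relation among the vectors of tight channels therefore also holds among the numbers $\log|c^{\mu\nu}|$. Fix one nontrivial relation for each of the finitely many dependent sets of pairs. Almost every $c$ satisfies none of them, so its tight channels have independent vectors.

Equation~\eqref{eq:rows} then has a unique solution. A component with $n$ regions has at most $n$ tight channels, hence at most one cycle. An even cycle is excluded because the alternating sum of its vectors vanishes. Finally, each channel in the support allows two choices of sign.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
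The proposed gains are feasible. Their tight channels are the cross-region channels within $\mathcal R$ and the self-channels of regions outside $\mathcal R$ with $\tilde a^\mu=a^\mu$. A region outside $\mathcal R$ either satisfies \eqref{eq:rows} through its self-channel or has $\cA^\mu=0$. By Lemma~\ref{lem:kkt}, the gains are optimal exactly when some symmetric nonnegative matrix on $\mathcal R$ has zero diagonal and row sums $d^\mu$.

Condition \eqref{eq:bal} is necessary, because $d^\mu=\sum_{\nu\ne\mu}z^{\nu\mu}\le\sum_{\nu\ne\mu}d^\nu$. For sufficiency, divide a circle into arcs of lengths $d^\mu$. Let $z^{\mu\nu}$ be the length of the set of points in arc $\mu$ whose antipodes lie in arc $\nu$. This matrix is symmetric and has the required row sums. Its diagonal vanishes because no arc exceeds half the circle. Since $d^\mu>0$ on $\mathcal R$, the description of the currents follows.

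Finally, \eqref{eq:thr} reads $(g^\mu)^4\le2\max(\tilde a^\mu,b^\mu)^2-1$. If $g^\mu\le1$, both this and the stated condition hold. If $g^\mu>1$, then $(g^\mu)^4>1+2q_0^\mu$ by \eqref{eq:static}, so replacing $\sqrt{1+q_0^\mu}$ by $1$ in the maximum does not change the condition.
\end{proof}

\end{document}
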